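# A Hybrid-Order Distributed Method for Non-Convex Optimization with Optimal Iteration Complexity and Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex stochastic optimization in $\mathbb R^d$ by $m$ workers, each of which can afford two function values per iteration and one stochastic gradient every $\tau$ iterations. For this budget, Omidvar, Maddah-Ali and Mahdavi (2020) proved the rate $O(d/\sqrt{mN})$ after $N$ iterations. We give a faster method for smooth sample functions that may be queried more than once. In high dimension, its number of iterations is optimal up to a constant, and its number of bits is optimal up to a factor $O(\log^4 2m)$, among all randomized protocols. With first-order workers, it communicates a factor of order $m/\log^4 2m$ less than the best local-update guarantee known to us. We also prove that mixing the two orders can be polynomially faster than every method that uses only one of them.

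## 1. Introduction

In distributed stochastic gradient descent (SGD), every worker computes and transmits a $d$-dimensional vector at every iteration. The hybrid-order method HO-SGD of Omidvar et al. (2020) does so only once in $\tau$ iterations, and uses a single finite difference in each of the others. Three quantities decide how good such a method is.

**1- Communication overhead:** HO-SGD sends about $m(1+d/\tau)$ real numbers per iteration. Compression and local updates can reduce this, and we ask how many bits are unavoidable.

**2- Computation load:** A worker can replace a gradient by $d$ finite differences. One might therefore expect that it is best to use only the cheaper oracle. This turns out to be false.

**3- Convergence rate:** For $\tau>1$, HO-SGD guarantees a mean squared gradient norm of $O(d/\sqrt{mN})$. This bound shows no benefit from the periodic gradients.

We keep the computation load per iteration fixed and optimize the other two quantities. Our target is $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. With smoothness $L$, initial gap $\Delta$ and gradient variance $\sigma^2$, put

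$$
T=\frac{L\Delta}{\epsilon^2},\qquad s=\frac{\sigma}{\epsilon},\qquad \kappa=\min\{\tau,d\},
$$

$$
P^*=1+\frac{\kappa s}{m}+\min\Big\{\tau,\ \sqrt{\frac{\tau d}{m}},\ \frac{ds}{m}\Big\}. \tag{1}
$$

### 1.1 Main Contributions

- We show that order $TP^*$ iterations are sufficient and, in high dimension, necessary. The geometric mean $\sqrt{\tau d/m}$ comes from using both oracles. In one regime it gives $\epsilon^{-5/2}$ iterations, while either oracle alone needs $\epsilon^{-3}$.

- For every feasible budget $N$, our method broadcasts $O(d\kappa T^2N^{-1}\log^4 2m)$ bits, summed over all workers.

- Once $N$ exceeds order $Tds/m$, function values lower the bit count to $dT\min\{1,\kappa T/N\}$, up to the same logarithm. We prove matching lower bounds on both sides of this threshold, with no restriction on the queries or on the encoding of messages.

**Table 1.** Orders of the guarantees for $m\le s\le T$. The last row is for high dimension and $m$ above a constant, and its bit count is for methods with $O(\kappa Ts/m)$ iterations.

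| Method | Iterations | Total communication |
|---|---|---|
| HO-SGD, $\tau>1$ | $(T+ds^2)^2/m$ | $(1+d/\tau)(T+ds^2)^2$ reals |
| DASHA, $\tau=1$ | $Ts/m$ | $dT\sqrt m$ reals |
| CE-LSGD, $\tau=1$ | $Ts/m$ | $dTm^2/s$ reals |
| Proposed, any $\tau$ | $\kappa Ts/m$ | $(dTm/s)\log^4 2m$ bits |
| Lower bound, any $\tau$ | $\kappa Ts/m$ | $dTm/s$ bits |

## 2. Related Work

Zeroth-order SGD attains the rate $O(\sqrt{d/N})$ (Ghadimi and Lan, 2013), and distributed versions attain $O(\sqrt{d/(mN)})$, also under compression (Wang et al., 2025). Recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018) needs $O(Ts)$ gradients, which is optimal (Arjevani et al., 2023). It also works with finite differences (Fang et al., 2018; Ji et al., 2019). The term $\kappa s/m$ in (1) is thus what these methods suggest, and we do not claim it as a new upper bound.

The closest communication guarantees are first-order. DASHA (Tyurin and Richtárik, 2022) combines variance reduction with compression. BVR-L-SGD (Murata and Suzuki, 2021) and CE-LSGD (Patel et al., 2022) take variance-reduced local steps, an idea that we use. For identically distributed data, CE-LSGD needs $O(T^2/N)$ rounds, and every worker sends a vector in each round. These methods also cover heterogeneous data, which neither we nor Omidvar et al. consider. Tyurin (2025, 2026) proves communication lower bounds under bounded variance, for zero-respecting methods with sparsifying compressors.

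Several of our tools are borrowed. Nested estimators are due to Zhou et al. (2018), and their binary-tree form appears in Asi et al. (2021) and Arora et al. (2023). We use randomized rounding (Alistarh et al., 2017), decoding against the receiver's own estimate (Davies et al., 2021), and interactive hashing in the style of Braverman and Rao (2011).

Our hard instance builds on the rotated chain and soft projection of Carmon et al. (2020). For one machine and Lipschitz samples, Zhang et al. (2026) and Xia and Yuan (2026) proved zeroth-order lower bounds that are linear in $d$. Xia and Yuan reveal each link of a chain only after a direction in a second block of variables has been estimated, and they analyze this by a stagewise simulation. Our instance has the same layout and radial confinement. Its gates differ: they make the unknown direction enter linearly and keep every sample function smooth. Lemma 6 adapts the Fisher-information argument of Barnes et al. (2020).

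## 3. Hybrid-Order Nested Variance Reduction

### 3.1 Problem Definition

Starting from $x^0=0$, the workers seek a stationary point of $f(x)=\mathbb E_\zeta F(x,\zeta)$. Each has a private i.i.d. sequence of samples, which it may reuse.

At iteration $t=0,\dots,N-1$, each worker chooses two point–sample pairs and receives the two values of $F$. If $\tau$ divides $t$, it may instead obtain one gradient $\nabla F(x,\zeta)$. This is the computation load of HO-SGD with batch size one.

After each iteration the workers may broadcast bits. The earlier bits and a shared random seed determine who speaks next and when the exchange ends. Each bit is counted once, and exchanges take no iterations. We write $\mathcal B$ for the expected total number of bits, in the worst case over instances. Worker 1, the *leader*, returns $\hat x$.

### 3.2 The Proposed Algorithm

The network can evaluate every coordinate of $b$ sample gradients in

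$$
\theta(b)=\min\{\lceil bd/m\rceil,\ \tau\lceil b/m\rceil\}
$$

iterations, by finite differences or by gradients, respectively.

**Parameters.** Let $P=\min\{N/T,3\kappa s\}$. If $P=3\kappa s$, the leader works alone: $m$ is replaced by $1$ and nothing is broadcast. If $P\ge ds/m$, put $\vartheta(b)=\lceil bd/m\rceil$ and $\chi=1$. Otherwise put $\vartheta=\theta$ and $\chi=\kappa$. Define

$$
J=\Big\lceil\frac{P}{3\kappa}\Big\rceil,\qquad R=\Big\lceil\frac TJ\Big\rceil,\qquad j_\ell=2^\ell J,\qquad H=\min\{\ell\ge0:j_\ell\ge s\}.
$$

For the *levels* $\ell=0,\dots,H$, define

$$
w_\ell=\min\Big\{1,\ 2^{-\ell}+\frac1{H+1}+\sqrt{\frac{\vartheta(j_\ell^2)}{j_\ell P}}\Big\},\qquad b_\ell=\Big\lceil\frac{j_\ell^2}{w_\ell}\Big\rceil,
$$

$$
k_\ell=\min\Big\{b_\ell,\Big\lceil\frac{\chi b_\ell}{w_\ell j_\ell P}\Big\rceil\Big\},\qquad n_\ell=\Big\lceil\frac{b_\ell}{k_\ell}\Big\rceil .
$$

**Subroutines.** Two subroutines estimate $\nabla f(x)-\nabla f(y)$ from fresh samples of $Z=\nabla F(x,\zeta)-\nabla F(y,\zeta)$. Put $V=L^2\|x-y\|^2$. We also allow $y=\varnothing$, in which case the subtracted terms are omitted and $V=\sigma^2$. A call with $V=0$ returns zero. In a call with batch size $b$, finite differences are forward coordinate differences with increment $\mu=\sqrt{V/d}/(Lb)$.

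In $\mathrm{Local}(x,y;b)$, the leader averages $b$ samples of $Z$. It uses gradients if $\tau\le d$ and finite differences otherwise, which takes at most $2\kappa b$ iterations. If $J=1$, this subroutine makes no query and returns zero.

The call $\mathrm{Shared}(x,y;\ell)$ has batch size $b_\ell$ and four steps.

1. The workers form $k_\ell$ vectors, each entry of which averages $n_\ell$ samples of the corresponding coordinate of $Z$. If $\vartheta(k_\ell)=\lceil k_\ell d/m\rceil$, they divide the $k_\ell d$ entries evenly and use finite differences. Otherwise they divide the $k_\ell$ vectors evenly and use gradients. This takes at most $2n_\ell\vartheta(k_\ell)$ iterations.
2. Each entry is rounded, independently and without bias, to an adjacent multiple $\delta A$ of $\delta=\sqrt{V/(dn_\ell)}$.
3. If $J\ge2$, the leader computes $h=\mathrm{Local}(x,y;J^2)$. Each integer $A$ in coordinate $i$ is sent by the protocol of Lemma 1, with guess $h_i/\delta$ and parameter $7\ell$. If $J=1$, each $A$ is sent in a self-delimiting code of length $O(\log(2+|A|))$.
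4. The leader averages the $k_\ell$ decoded vectors.

**Algorithm 1.** Let $\alpha\le1/2$ be a small absolute constant. For $r=0,\dots,R-1$:

1. The leader rounds $x^{rJ}$ to a nearest point $a_r$ of $\frac{J\epsilon}{L\sqrt d}\mathbb Z^d$. For $r\ge1$, it broadcasts the lattice coordinates of $a_r-a_{r-1}$ in the self-delimiting code.
2. Let $\ell\le H$ be the largest level with $2^\ell\mid r$. Set
$$
G_r=\begin{cases}\mathrm{Shared}(a_r,\varnothing;H),&\ell=H,\\ G_{r-2^\ell}+\mathrm{Shared}(a_r,a_{r-2^\ell};\ell),&\ell<H.\end{cases}
$$
3. For $t=rJ,\dots,rJ+J-1$, the leader takes the step $x^{t+1}=x^t-(\alpha/L)g_t$, where
$$
g_t=\begin{cases}G_r+\mathrm{Local}(x^t,a_r;J^2),&t=rJ,\\ g_{t-1}+\mathrm{Local}(x^t,x^{t-1};J),&t>rJ.\end{cases}
$$

The output $\hat x$ is uniform among $x^0,\dots,x^{RJ-1}$. Here $t$ counts steps, and a step may last many iterations.

### 3.3 Discussion on the Proposed Algorithm

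A correction that spans $j$ steps needs about $j^2$ samples, so it costs about $\theta(j^2)/j$ iterations per step. Short corrections use function values, which are available immediately. Long corrections can wait for gradients. Up to constants, $P^*$ is the largest of these costs over $1\le j\le s$.

For most corrections, only a few workers report on each coordinate. Function values allow a further saving, because a worker can average many samples of one coordinate before sending a single number.

## 4. Convergence Analysis

### 4.1 Assumptions and Definitions

**Assumption 1.** For all $x$, $\mathbb E\nabla F(x,\zeta)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2.** Each $F(\cdot,\zeta)$ is continuously differentiable, and $\mathbb E\|\nabla F(x,\zeta)-\nabla F(y,\zeta)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 3.** $f(0)-\inf f\le\Delta$.

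Omidvar et al. state smoothness only for $f$. However, step (c) in the proof of their Lemma 3 uses $L$-smoothness of the sample functions, which implies Assumption 2. We do not need their bound on $\|\nabla f\|$. Unlike HO-SGD, our method keeps a sample across iterations: it needs two gradients or four function values of the same sample.

A method is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1–3. We assume $1\le s\le T$, which holds for all small $\epsilon$ and can always be arranged by enlarging $\sigma$ or $\Delta$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 4.2 Main Results

The proofs are in Appendices A and B.

**Theorem 1 (Convergence and communication of the proposed method).** *Suppose $N\ge CTP^*$. Run Algorithm 1 with $\epsilon$ and $N$ divided by a suitable absolute constant. Then it is $\epsilon$-accurate, uses at most $N$ iterations, and satisfies*

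$$
\mathcal B\le\begin{cases}
C\,\dfrac{d\kappa T^2}{N}\log^4 2m&\text{always},\\[2mm]
C\,dT\min\Big\{1,\dfrac{\kappa T}{N}\Big\}+C\,\dfrac{dT^2}{N}\log^4 2m&\text{if }N\ge CTds/m,\\[2mm]
0&\text{if }N\ge C\kappa Ts.
\end{cases}
$$

**Theorem 2 (Lower bounds).** *Suppose $T\ge Cs$ and $d\ge CT\log(mNT)$. Every $\epsilon$-accurate method with $N\ge1$ iterations satisfies the following.*

*(a) $N\ge cTP^*$.*

*(b) If $N\le c\kappa Ts$, then $\mathcal B\ge c\,dT\min\{1,\kappa T/N\}$.*

*(c) If $N\le c\kappa Ts$, $N\le cTds/m$ and $d\ge s^2\log d$, then $\mathcal B\ge c\,d\kappa T^2/N$.*

*This remains true if every sample function is required to be $L$-smooth with bounded gradient.*

**Remark 1 (Order of convergence).** For $s\ge m$, $P^*$ has order $\kappa s/m$. For large $N$ the rate is therefore

$$
O\Big(\big(\min\{\tau,d\}\,L\Delta\sigma/(mN)\big)^{2/3}\Big).
$$

For $\tau>1$, the theorem of Omidvar et al. requires at least order $(T+ds^2)^2/m+m$ iterations. Since $TP^*\le T+2Tds/m$, our bound is never larger in order.

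**Remark 2 (Both orders are needed).** Theorem 2(a) with very large $\tau$ shows that function values alone need order $T(1+ds/m)$ iterations. A method that uses only the periodic gradients is a method with period one and $\lceil N/\tau\rceil$ iterations, so it needs at least order $\tau T$. Take $m=d\ge s^2$ large and $\tau=\lceil s\rceil$. Both pure strategies then need order $Ts$ iterations, whereas Algorithm 1 needs $O(T\sqrt s)$.

**Remark 3 (Dependence on $\tau$).** If $\tau\ge d\ge\log^4 2m$ and $s\ge m$, the second bound of Theorem 1 applies and its last term is absorbed. The bit count then matches Theorem 2(b) up to a constant. For smaller $\tau$, the optimal bit count can jump. With $m=d$ large and $\tau=\lceil s^{3/2}\rceil$, it falls from order $dT\sqrt s$ at $N=cTs$ to order $dT$ at $N=CTs$, up to logarithms.

## 5. Conclusion

We determined the iteration complexity of hybrid-order distributed optimization in high dimension, and its bit complexity up to $O(\log^4 2m)$. Combining function values with periodic gradients can save a polynomial factor in time, and function values can also save a polynomial factor in bits. The exact logarithmic factor and the low-dimensional case remain open. We have not evaluated the method experimentally.

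## References

- Alistarh, Grubic, Li, Tomioka and Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- Arora, Bassily, González, Guzmán, Menart and Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Asi, Feldman, Koren and Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.
- Barnes, Han and Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- Braverman and Rao. Information equals amortized communication. FOCS, 2011.
- Carmon, Duchi, Hinder and Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.
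- Fang, Li, Lin and Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Ghadimi and Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
- Ji, Wang, Zhou and Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.
- Murata and Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.
- Nguyen, Liu, Scheinberg and Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
- Omidvar, Maddah-Ali and Mahdavi. A hybrid-order distributed SGD method for non-convex optimization to balance communication overhead, computational complexity, and convergence rate. arXiv:2003.12423, 2020.
- Patel, Wang, Woodworth, Bullins and Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
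- Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
- Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- Tyurin and Richtárik. DASHA: Distributed nonconvex optimization with communication compression, optimal oracle complexity, and no client synchronization. arXiv:2202.01268, 2022.
- Wang, Yi and Hong. Compressed zeroth-order algorithm for stochastic distributed nonconvex optimization. arXiv:2503.23426, 2025.
- Xia and Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- Zhang, Wu, Zhang, Li, Zheng, Fang, Li and Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
- Zhou, Xu and Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

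## Appendix A. Convergence Proofs

### A.1 Preliminary Definitions

We analyze Algorithm 1 with unscaled inputs satisfying $N\ge TP^*$, and rescale at the end. Since $P^*\le3\kappa s$ for every $m\ge1$, we have $P\ge P^*$, also when the leader works alone. The definitions give

$$
s\le j_H\le2s,\qquad 2^H\le\frac{6\kappa s}{P}\le6m,\qquad n_\ell\le b_\ell\le2J^28^\ell,\qquad k_\ell\le1+\frac{2\chi j_\ell}{w_\ell^2P}. \tag{2}
$$

If $J\ge2$, then $J\le P/\kappa$, and hence $k_\ell\le3\cdot8^\ell$. The number of Shared calls at level $\ell$ is at most $\lceil R/2^\ell\rceil\le5T/j_\ell$.

### A.2 Preliminary Lemmas

**Lemma 1.** *Suppose a worker holds $A\in\mathbb Z$ and the leader holds a guess $h\in\mathbb R$. For any integer $\beta\ge0$, they can exchange at most $C(\beta+\log(2+|A-h|))$ bits so that the leader obtains $\hat A$ with $\mathbb E(\hat A-A)^2\le2^{2-\beta}(A-h)^2$.*

*Proof.* The seed assigns a fresh infinite random bit string to every integer. The worker sends the string of $A$ bit by bit, and the leader answers "stop" or "continue" after each bit. The leader lists the integers as $A_1,A_2,\dots$ by increasing distance from $h$. It accepts the first $A_i$ whose string agrees with the received one in the first $\beta+\lceil2\log_2(i+1)\rceil$ places.

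The index of $A$ is at most $2|A-h|+1$, which bounds the length of the exchange. A wrong integer is accepted with probability at most $2^{-\beta}\sum_{i\ge1}(i+1)^{-2}\le2^{-\beta}$. Such an integer precedes $A$ in the list, so it is within $2|A-h|$ of $A$. ∎

**Lemma 2.** *We have $\sum_\ell w_\ell\le C$ and $n_\ell\vartheta(k_\ell)\le Cw_\ell j_\ell P$.*

*Proof.* If $\vartheta=\theta$, then

$$
\frac{\vartheta(j^2)}{j}\le\frac1j+\frac{\kappa j}{m}+\min\Big\{\frac\tau j,\frac{jd}{m}\Big\}.
$$

In the other case, $\vartheta(j^2)/j\le1/j+jd/m$ and $P\ge ds/m$. In both cases each term is at most $2P$ on $[1,2s]$. Along the doubling sequence $j_\ell$, each term consists of at most two geometric progressions with ratio $2$ or $1/2$. Thus $\sum_\ell\sqrt{\vartheta(j_\ell^2)/(j_\ell P)}\le C$. This proves the first claim and gives $\vartheta(j_\ell^2)\le Cw_\ell^2j_\ell P$.

Drop the index $\ell$. Monotonicity and subadditivity give $\vartheta(b)\le\lceil1/w\rceil\vartheta(j^2)\le CwjP$, which settles the case $k=b$. Otherwise $\chi b/k\le wjP$. Both choices of $\vartheta$ satisfy $\vartheta(k)\le\chi+(k/b)\vartheta(b)$. Multiplying by $n\le2b/k$ finishes the proof. ∎

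**Lemma 3.** *Condition on the history before a call with batch size $b$ in step 2 or 3 of Algorithm 1, and let $D=\mathbb EZ$. The call returns $D+U+E$, where*

$$
\mathbb EU=0,\qquad \mathbb E\|U\|^2\le CV/b,\qquad \mathbb E\|E\|^2\le CwV/b.
$$

*Here $w=1/b$ for Local and $w=w_\ell$ for Shared. A Shared call sends at most $Cdk_\ell(\ell+1)$ bits in expectation. If $J=1$ and $y=\varnothing$, the term $Cdk_\ell\|D\|^2/\sigma^2$ must be added.*

*Proof.* Assumptions 1 and 2 give $\mathbb E\|Z-D\|^2\le V$. A forward difference in coordinate $i$ has error

$$
\frac1\mu\int_0^\mu\big(\partial_iF(x+te_i,\zeta)-\partial_iF(x,\zeta)\big)\,dt,
$$

whose root mean square is at most $L\mu/2$. Finite differences therefore change any of our averaged vectors by at most $dL^2\mu^2=V/b^2$ in mean square.

For Local with $J\ge2$, let $U$ be the sampling error and $E$ the finite-difference error. If $J=1$, then $b=1$ and $\|D\|^2\le V$, so we take $U=0$ and $E=-D$.

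For Shared, let $U$ be the sum of the sampling and rounding errors. It has mean zero and mean square at most $V/(n_\ell k_\ell)+d\delta^2/(4k_\ell)\le2V/b_\ell$. Let $E$ collect the finite-difference and decoding errors. The former satisfies the required bound because $1/b_\ell\le w_\ell$.

Suppose $J\ge2$. Then $\mathbb E\|h-D\|^2\le CV/J^2$. By (2), the average of $\mathbb E(A-h_i/\delta)^2$ over all entries is at most

$$
C\,\frac{V/n_\ell+V/J^2}{d\delta^2}=C\Big(1+\frac{n_\ell}{J^2}\Big)\le C8^\ell .
$$

Lemma 1 and Jensen's inequality give the bit count. By Lemma 1 and convexity, the decoding error has mean square at most

$$
C2^{-7\ell}8^\ell d\delta^2\le C2^{-4\ell}k_\ell V/b_\ell\le C2^{-\ell}V/b_\ell\le Cw_\ell V/b_\ell .
$$

If $J=1$, decoding is exact and the average of $\mathbb EA^2$ is at most $C(1+8^\ell\|D\|^2/V)$. Jensen's inequality gives $C(\ell+1+\|D\|^2/V)$ bits per entry. Finally, $\|D\|^2\le V$ unless $y=\varnothing$. ∎

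### A.3 Proof of Theorem 1

**Accuracy.** The error $\varepsilon_t=g_t-\nabla f(x^t)$ is the sum of the errors of at most one Shared call per level, one Local call with batch size $J^2$, and fewer than $J$ Local calls with batch size $J$. The terms $U$ are martingale differences, so they are orthogonal. The weights $w$ of these calls have bounded sum by Lemma 2. Applying Cauchy–Schwarz with these weights to the terms $E$ gives

$$
\mathbb E\|\varepsilon_t\|^2\le C\sum_{\text{calls entering }g_t}\mathbb EV/b. \tag{3}
$$

Since $\|a_r-x^{rJ}\|\le J\epsilon/(2L)$, for $r'<r$ and $j=(r-r')J$ we have

$$
L^2\|a_r-a_{r'}\|^2\le2J^2\epsilon^2+2\alpha^2j\sum_{t=r'J}^{rJ-1}\|g_t\|^2. \tag{4}
$$

Put $\mathcal G=\sum_{t<RJ}\mathbb E\|g_t\|^2$, which is finite by induction. We now sum (3) over $t$.

A level-$\ell$ call enters at most $j_\ell$ steps. For $\ell<H$, its $V$ is bounded by (4), and different calls at this level have disjoint ranges of summation. For $\ell=H$, we have $V=\sigma^2\le j_H^2\epsilon^2$. Level $\ell$ therefore contributes at most $Cw_\ell(T\epsilon^2+\alpha^2\mathcal G)$.

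Each Local call enters at most $J$ steps. Its ratio $V/b$ is at most $\epsilon^2$ if it is the first of its round, and equals $\alpha^2\|g_{t-1}\|^2/J$ otherwise. Altogether,

$$
\sum_t\mathbb E\|\varepsilon_t\|^2\le C(T\epsilon^2+\alpha^2\mathcal G),
$$

with $C$ independent of $\alpha$. Smoothness of $f$ gives

$$
f(x^{t+1})\le f(x^t)-\frac{\alpha}{2L}\Big(\|\nabla f(x^t)\|^2+(1-\alpha)\|g_t\|^2-\|\varepsilon_t\|^2\Big).
$$

Sum over $t$, use $L\Delta=T\epsilon^2$, and fix $\alpha$ so that $C\alpha^2\le1/4$. We obtain

$$
\sum_{t<RJ}\mathbb E\|\nabla f(x^t)\|^2+\mathcal G\le CT\epsilon^2. \tag{5}
$$

As $RJ\ge T$, it follows that $\mathbb E\|\nabla f(\hat x)\|^2\le C\epsilon^2$.

**Iterations.** By Lemma 2, step 1 of all Shared calls takes at most $\sum_\ell(5T/j_\ell)Cw_\ell j_\ell P\le CN$ iterations. Local calls make queries only if $J\ge2$. They then take at most $6\kappa J^2R\le CN$ iterations, including the calls made inside Shared.

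**Bits.** An integer vector $I\in\mathbb Z^d$ costs at most $C(d+\|I\|^2)$ bits. By (4) and (5), the points $a_r$ cost at most $Cd(R+\mathcal G/(J\epsilon^2))\le CdT/J$ bits in expectation.

If $J=1$, then (5) gives $\sum_r\mathbb E\|\nabla f(a_r)\|^2/\sigma^2\le CT/s^2\le CT/j_H$. The additional term in Lemma 3 is therefore absorbed in the level-$H$ term below. By (2) and $w_\ell\ge1/(H+1)$,

$$
\mathcal B\le\frac{CdT}{J}+C\sum_{\ell=0}^H\frac{T}{j_\ell}\,dk_\ell(\ell+1)\le\frac{CdT}{J}+\frac{Cd\chi T}{P}(H+1)^4 .
$$

If $N\ge3\kappa Ts$, nothing is broadcast. Otherwise $P=N/T$ and $1/J\le\min\{1,3\kappa T/N\}$. Moreover, $H+1\le C\log2m$ and $\chi\le\kappa$, with $\chi=1$ when $N\ge Tds/m$.

Finally, dividing the inputs $\epsilon$ and $N$ by a large constant gives the stated accuracy and iteration count. It preserves $1\le s\le T$ and changes $T$, $s$ and $P^*$ only by constant factors. ∎

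## Appendix B. Lower Bound Proofs

### B.1 Preliminary Definitions

Let $p=\lfloor d/2\rfloor$ and write $x=(y,z)\in\mathbb R^p\times\mathbb R^{d-p}$. Take $u_1,\dots,u_K\in\mathbb R^p$, orthonormal $v_1,\dots,v_K\in\mathbb R^{d-p}$, and a radius $\varrho=C_0\sqrt K$. Put

$$
\lambda_y=\sqrt{1+\|y\|^2},\qquad \lambda_z=\sqrt{1+\|z\|^2/\varrho^2},\qquad \bar y=y/\lambda_y,\qquad \bar z=z/\lambda_z .
$$

In this appendix, $y_i=\langle u_i,\bar y\rangle$ and $z_i=\langle v_i,\bar z\rangle$.

Fix smooth, nonnegative, nondecreasing functions whose derivatives have compact support, such that:

- $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$;
- $\Gamma=0$ on $(-\infty,2]$ and $\Gamma=1$ on $[3,\infty)$;
- $\Psi=0$ on $(-\infty,1]$ and $\Psi'\ge1$ on $[2,3]$;
- $\Phi'\ge1$ on $[-1,2]$.

Define the gates $\omega_i=(1-\Gamma(z_i))\prod_{l<i}\Gamma(z_l)$. For a sample $\xi=(\xi_1,\dots,\xi_K)$, let

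$$
F(x,\xi)=-\sum_{i=1}^K\omega_i\big[\langle u_i+\xi_i,\bar y\rangle+\psi(y_i)\Phi(z_i)\big]-A_0\sum_{i=1}^K\Psi(z_i)+\eta(\lambda_y+\varrho^2\lambda_z), \tag{6}
$$

and let $f=F(\cdot,0)$. The absolute constants are chosen in the order $A_0$ large, $\eta$ small, $C_0$ large.

We also use the following estimation problem. Let $u\sim N(0,I_p/p)$, and let the noise vectors $\xi$ be independent $N(0,\nu^2I_p/p)$. A *measurement* returns $\langle u+\xi,e\rangle$, where $e$ and the index of the noise vector are chosen adaptively and noise vectors may be reused. A *full observation* returns $u+\xi$ and amounts to $p$ measurements. A vector $e$ with $\|e\|\le1$ is a *hit* if $\langle u,e\rangle\ge1/4$.

By Gram–Schmidt, we may assume that the directions used with any one noise vector are orthonormal. Given $u$ and the past, each answer is then $N(\langle u,e\rangle,\nu^2/p)$.

### B.2 Preliminary Lemmas

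**Lemma 4.** *Suppose $3/4\le\|u_i\|\le2$ and $\|\xi_i\|\le2\nu$ for all $i$. Then $\nabla F$ is bounded, and*

$$
\|\nabla^2F\|\le C(1+\nu),\qquad\|\nabla F-\nabla f\|\le C\nu,\qquad f(0)-\inf f\le CK .
$$

*Moreover, $\|\nabla f(x)\|\ge\eta/4$ whenever $z_K\le1$.*

*Proof.* For constants $|c_i|\le1$, regard $\Omega=\sum_ic_i\omega_i$ as a function of $(z_1,\dots,z_K)$. Then

$$
\partial_k\Omega=q_k\,\Gamma'(z_k)\prod_{l<k}\Gamma(z_l),
$$

where $|q_k|\le2$ and $q_k$ depends only on $z_{k+1},\dots,z_K$. Since $1-\Gamma$ is nonnegative with bounded second derivative, $\Gamma'^2\le C(1-\Gamma)$. Telescoping gives, for every $h\ge0$,

$$
\sum_{k>h}\Gamma'(z_k)^2\prod_{h<l<k}\Gamma(z_l)^2\le C .
$$

One application bounds $\|\nabla\Omega\|$. Two applications bound the Frobenius norm of the off-diagonal part of $\nabla^2\Omega$. Its diagonal entries are also bounded.

The map $z\mapsto\bar z$ has first derivative of norm at most $1$ and second derivative of norm at most $C/\varrho$. The same holds for $y\mapsto\bar y$ with $\varrho=1$. Choosing the $c_i$ as signs, we get for every unit vector $e\in\mathbb R^d$

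$$
\sum_i\big(|\omega_i|+|\partial_e\omega_i|+|\partial_e^2\omega_i|\big)\le C .
$$

The product rule now bounds the first two derivatives of the first sum in (6) by $C(1+\nu)$, and those of its noise part by $C\nu$. The second sum has gradient norm at most $C\sqrt K$ and Hessian norm at most $C+C\sqrt K/\varrho$. The last term has gradient $\eta(\bar y,\bar z)$ and is minimal at $0$. For $\xi=0$, both sums are $O(K)$ in absolute value. This proves the first assertions.

Now let $z_K\le1$. Write $g=f-\eta(\lambda_y+\varrho^2\lambda_z)$, let $\partial_lg$ denote its derivative in $z_l$, and put $S=\sum_lz_l\partial_lg$. Each $\partial_lg$ is bounded and vanishes for large $|z_l|$, so $|S|\le CA_0K\le\eta\varrho^2/2$. The chain rule gives

$$
\nabla_zf=\frac1{\lambda_z}\sum_l(\partial_lg)v_l+\eta'\bar z,\qquad \eta'=\eta-\frac{S}{\lambda_z\varrho^2}\in\Big[\frac\eta2,\frac{3\eta}2\Big].
$$

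If $\lambda_z\ge2$, then $\langle\bar z,\nabla_zf\rangle=S/\lambda_z^3+\eta\|\bar z\|^2\ge\eta\varrho^2/2$. This suffices because $\|\bar z\|\le\varrho$.

Assume $\lambda_z<2$, and let $i$ be the first index with $z_i<3$. The quantity $\langle v_i,\nabla_zf\rangle=\partial_ig/\lambda_z+\eta'z_i$ is at most $-\eta/2$ if $\partial_ig\le-1$, and also if $\partial_ig\le0$ and $z_i\le-1$. For $z_i\ge2$, we have $\partial_ig\le C-A_0\le-1$. For $z_i<2$, we have $\omega_i=1$, the other gates vanish, and $\partial_ig\le-\psi(y_i)\Phi'(z_i)\le0$.

The only remaining case is $-1<z_i<2$ and $y_i<1/2$. There,

$$
\nabla_yf=-\frac{\varphi}{\lambda_y}(u_i-y_i\bar y)+\eta\bar y,\qquad\varphi=1+\psi'(y_i)\Phi(z_i)\in[1,C].
$$

If $\lambda_y\ge\eta^{-1/2}$, then $\langle\bar y,\nabla_yf\rangle=-\varphi y_i\lambda_y^{-3}+\eta(1-\lambda_y^{-2})\ge\eta/2$. Otherwise consider

$$
\langle u_i,\nabla_yf\rangle=-\frac{\varphi}{\lambda_y}(\|u_i\|^2-y_i^2)+\eta y_i .
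$$

For $y_i\le-1/2$, this is at most $-\eta/2$. For $|y_i|<1/2$, it is at most $-\frac5{16}\sqrt\eta+\eta/2\le-\eta/2$. Since $\|u_i\|\le2$, the claim follows. ∎

**Lemma 5.** *An observer who makes at most $\nu^2p/64$ measurements and lists at most $Q$ vectors lists a hit with probability at most $(Q+2)e^{-c_1p}$, for an absolute $c_1>0$.*

*Proof.* The posterior of $u$ is Gaussian, with some mean $\bar u$ and precision $pM$, where $M=I+\nu^{-2}\sum ee^\top$ and the sum runs over the measured directions. The logarithm of its density relative to the prior is

$$
\tfrac12\log\det M+\tfrac p2\|u\|^2-\tfrac p2(u-\bar u)^\top M(u-\bar u).
$$

The first term is at most $\frac12\operatorname{tr}(M-I)\le p/128$. Both $p\|u\|^2$ and $p(u-\bar u)^\top M(u-\bar u)$ are chi-square with $p$ degrees of freedom. Outside an event of probability $2e^{-cp}$, the first is at most $p+p/128$ and the second is at least $p-p/128$. The density ratio is then at most $e^{p/64}$.

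Under the prior, a fixed list contains a hit with probability at most $Qe^{-p/32}$. The total probability is thus at most $Qe^{-p/64}+2e^{-cp}$. ∎

**Lemma 6.** *There is $c_2>0$ such that the following holds for all large $p$. Suppose $\nu^2\log p\le p$, $\log(m+1)\le p$, $1\le n\le c_2\nu^2$ and $mq\le c_2\nu^2p$. Each of $m$ workers has its own noise vectors, makes at most $n$ full observations and $q$ other measurements, and lists at most $q$ vectors of the unit ball. If they broadcast at most $\beta=c_2\nu^2p/n$ bits, then a hit is listed with probability at most $1/10$.*

*Proof.* Fix the seed. We first extend the protocol so that a hit becomes public. Each worker tests every vector $e$ on its list by observing $\langle u,e\rangle$ with fresh Gaussian noise of variance $1/(C\log p)$. There are at most $p^2$ tests. With probability at least $1-2/p$, all their errors are below $1/16$ and $\|u\|\le2$.

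The workers then say in turn whether one of their tests reached $3/16$. The first that does broadcasts a point $\hat e$ within $1/32$ of the tested vector, taken from a net of the unit ball with at most $65^p$ points. If none does, put $\hat e=0$. On the event above, a hit causes an announcement, and every announcement satisfies $\langle u,\hat e\rangle\ge1/16$. Therefore

$$
\mathbb E\langle u,\hat e\rangle\ge\Pr(\text{hit})/16-C/\sqrt p . \tag{7}
$$

Since $\beta\ge p$, the extended transcript $\Pi$ takes at most $e^{C\beta}$ values.

For a transcript $\pi$, run worker $k$ alone, reading all broadcasts from $\pi$. Let $\mathcal E_{k,\pi}$ be the event that the bits it would send agree with $\pi$. Then $\Pr_u(\pi)=\prod_k\Pr_u(\mathcal E_{k,\pi})$. The likelihood of its observations is a finite product of Gaussian densities, so

$$
\nabla_u\log\Pr\nolimits_u(\mathcal E_{k,\pi})=\mathbb E_u[S_k+S_k'\mid\mathcal E_{k,\pi}]. \tag{8}
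$$

Here $S_k$ is the score of the full observations, and $S_k'$ is the score of the other measurements and the tests.

The score $S_k$ is a sum of at most $n$ conditionally centered Gaussian increments, each with covariance at most $(p/\nu^2)I$. Hence $\mathbb E_ue^{\langle a,S_k\rangle}\le e^{np\|a\|^2/(2\nu^2)}$ for all $a$. Conditional Jensen's inequality, optimized over $a$, gives

$$
\|\mathbb E_u[S_k\mid\mathcal E_{k,\pi}]\|^2\le\frac{2np}{\nu^2}\log\frac1{\Pr_u(\mathcal E_{k,\pi})}.
$$

Summed over $k$ and averaged over $\pi$, these logarithms give the entropy of $\Pi$ given $u$, which is at most $C\beta$.

In the joint run, conditioning on $\Pi=\pi$ gives worker $k$ the law of its separate run conditioned on $\mathcal E_{k,\pi}$. By Jensen's inequality and orthogonality of martingale increments, the corresponding sum for $S_k'$ is at most

$$
\sum_k\mathbb E_u\|S_k'\|^2\le mq\,(p/\nu^2+C\log p)\le Cc_2p^2 .
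$$

For distinct workers, the vectors (8) are orthogonal in expectation over $\Pi$. To see this, give worker $k$ its own parameter $u^k$ and differentiate the identity $\sum_\pi\prod_k\Pr_{u^k}(\mathcal E_{k,\pi})=1$ in two different parameters. Consequently,

$$
\mathbb E_u\|\nabla_u\log\Pr\nolimits_u(\Pi)\|^2\le C\frac{np}{\nu^2}\beta+Cc_2p^2\le Cc_2p^2 .
$$

Gaussian integration by parts now yields

$$
\mathbb E\langle u,\hat e\rangle=p^{-1}\,\mathbb E\langle\nabla_u\log\Pr\nolimits_u(\Pi),\hat e\rangle\le\sqrt{Cc_2}.
$$

For small $c_2$, comparison with (7) proves the lemma. ∎

### B.3 Proof of Theorem 2

**Scaling.** Fix a real $j\in[1,s]$. For a small absolute $c_0$, put $\nu=c_0j$ and $K=\lfloor c_0T/j\rfloor$. The hypothesis $T\ge Cs$ ensures $K\ge8$.

Draw a uniformly random frame $(v_i)$, and draw $u_i$ and the sample components $\xi_i$ from the Gaussian laws of Section B.1, all independently. Condition on the norm bounds of Lemma 4. The noise remains centered by symmetry.

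Consider $abF(x/b,\xi)$ with $a=8\epsilon/\eta$ and $b=Caj/L$. By Lemma 4, every sample function is $L$-smooth, the gradient noise is at most $Ca\nu\le\sigma$, and the gap is at most $CabK\le\Delta$. The mean gradient has norm at least $2\epsilon$ wherever $z_K\le1$. By Markov's inequality, an $\epsilon$-accurate method outputs a point with $z_K>1$ with probability at least $3/4$. From now on we use the unscaled variables.

Stop all communication after $20\mathcal B$ bits, which loses probability at most $1/20$. Then remove the conditioning on the norms. At most $2mN$ samples are used, so this changes probabilities by at most $CmNKe^{-cp}$. The output still has $z_K>1$ with probability at least $2/3$.

**Stages.** Obtain $F^{(i)}$ from (6) by replacing $\psi(y_i)$, and $\Gamma(z_l)$ and $\Psi(z_l)$ for all $l\ge i$, by zero. Then

$$
F^{(i)}=F_{<i}-\langle u_i+\xi_i,\bar y\rangle\prod_{l<i}\Gamma(z_l), \tag{9}
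$$

where $F_{<i}$ involves only the $u_l$, $v_l$ and $\xi_l$ with $l<i$. Call a point *$i$-safe* if $y_i<1/4$ and $z_l<1$ for all $l\ge i$. Near such a point, $F=F^{(i)}$.

We simulate the method, treating its output as a query at iteration $N$. Stage 1 starts at iteration 0. At each later iteration, after the queries have been chosen, the current stage $i$ ends in either of two cases:

- a *closing rule*, specified below, applies;
- no closing rule applies, but some query has $y_i\ge1/4$. We then say that the stage ends by a hit.

The present iteration then becomes the first of stage $i+1$. Queries in stage $i$ are answered with $F^{(i)}$. The simulation stops if stage $K$ ends.

With high probability, every query is safe for its stage. Indeed, only a query in the first iteration of stage $i$ can have $y_i\ge1/4$. Such a query is chosen independently of $u_i$, so this has probability at most $e^{-p/32}$. Next, the run through stage $l$ does not involve $v_l,\dots,v_K$. Given this run and $v_1,\dots,v_{l-1}$, the vector $v_l$ is uniform on the unit sphere of a space of dimension at least $d/4$. Each query in these stages thus has $z_l\ge1$ with probability at most $e^{-d/(8\varrho^2)}$. By a union bound and the hypothesis on $d$, an unsafe query occurs with probability at most $1/6$.

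If all queries are safe and stage $K$ does not end, the simulation equals the true run and the output has $z_K<1$. Hence stage $K$ ends with probability at least $1/2$.

Suppose each stage ends by a hit with probability at most $1/10$. By Markov's inequality, at least $K/2$ stages end in this way with probability at most $1/5$. It follows that

$$
\text{in some run, the closing rule applies at least }K/2\text{ times.} \tag{10}
$$

To bound the probability of a hit in stage $i$, condition on the method's randomness and on all $u_l,v_l,\xi_l$ with $l<i$. This fixes the start of the stage and leaves $u_i$ and the vectors $\xi_i$ with their Gaussian laws. By (9), a function value can be computed from one measurement, and a gradient from one full observation. Give iteration $t$ the *weight* $p$ if $\tau\mid t$, and $2$ otherwise. This bounds the number of measurements per worker.

**Part (a).** Close a stage once the total weight of its completed iterations exceeds $q=\nu^2p/(64m)$. Regard all workers as one observer. Lemma 5, with $Q=2m(N+1)$, bounds the hit probability by $1/10$.

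In a closed stage, the numbers $\min\{1,\text{weight}/q\}$ sum to at least one. By (10),

$$
\frac K2\le N\min\Big\{1,\frac2q\Big\}+\Big(1+\frac N\tau\Big)\min\Big\{1,\frac pq\Big\}\le1+\frac{CN}{\theta(j^2)} .
$$

Therefore

$$
N\ge cK\theta(j^2)\ge cT\max\Big\{\frac1j,\ \frac{\kappa j}{m},\ \min\Big\{\frac\tau j,\frac{jd}m\Big\}\Big\}. \tag{11}
$$

Take $j=1$, then $j=s$, and then the point of $[1,s]$ nearest to $\sqrt{\tau m/d}$. These choices give the three terms of (1).

**Part (b).** Close a stage once its weight exceeds $\nu^2p/64$, or more than $\beta=\lfloor c_1p\rfloor$ bits have been broadcast in it.

For each worker and each string in $\{0,1\}^\beta$, run that worker alone within these limits, reading the broadcasts from the string. Every query that can end the stage by a hit occurs in one of these runs. By Lemma 5, the hit probability is at most $m2^\beta(2N+4)e^{-c_1p}\le1/10$. Counting closings as before gives

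$$
\frac K2\le1+\frac{CN}{\kappa j^2}+\frac{C\mathcal B}{d}.
$$

Choose $j=\max\{1,C'N/(\kappa T)\}$, with $C'$ large enough that the middle term is at most $K/8$. The hypothesis $N\le c\kappa Ts$ ensures $j\le s$. Since $K\ge8$, we obtain $\mathcal B\ge cdK\ge cdT\min\{1,\kappa T/N\}$.

**Part (c).** Take $j=s$. If the constant in $N\le cTds/m$ is small enough, (11) gives $\theta(s^2)\le CN/K<s^2d/m$. Hence $\theta(s^2)=\tau\lceil s^2/m\rceil$, which implies $\kappa=\tau$ and $\tau\le CN/K$.

Put $W=\lceil4N/K\rceil$, $q=2(W-1)$ and $n=\lceil W/\tau\rceil$. Then $q\le8N/K$ and $n\le CN/(K\tau)$. For small $c$, the two hypotheses on $N$ give $mq\le c_2\nu^2p$ and $n\le c_2\nu^2$. The hypotheses on $d$ give the remaining conditions of Lemma 6.

Close a stage once it has completed $W$ iterations, or more than $\beta=c_2\nu^2p/n$ bits have been broadcast in it. Lemma 6 bounds the hit probability by $1/10$. By (10),

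$$
\frac K2\le\frac NW+\frac{20\mathcal B}{\beta}\le\frac K4+\frac{20\mathcal B}{\beta}.
$$

It follows that

$$
\mathcal B\ge\frac{K\beta}{80}\ge c\,\frac{K^2s^2d\tau}{N}\ge c\,\frac{d\kappa T^2}{N},
$$

which completes the proof of Theorem 2. ∎
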